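# A nearest-point proof of consistency for flexible dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of Wang & Zhu (2018) estimates marginal transformations of the predictors and a dimension-reduction subspace from one optimal scoring criterion. We give a short proof of its consistency theorem. A global minimizer of the criterion is a nearest point to an ordinary least squares estimate, in a set that contains the true value, so the triangle inequality gives the rate. We assume finite-dimensional transformations, finite fourth moments, nonsingular moment matrices, the linearity condition, and coverage by a fixed response basis. We obtain $\sqrt n$-consistency, up to signs, for the subspace and for the transformations of the predictors that enter the model. The printed theorem also includes the other predictors, and states coverage for the unsliced response; two examples show that it needs correction on both points. A separate argument retains the printed coverage condition when the number of slices grows suitably.

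*Key words:* Minimum distance; Optimal scoring; Sufficient dimension reduction.

## 1 Introduction

Many dimension-reduction estimators can be studied in two ways. On one hand, they are leading eigenvectors of a kernel matrix, as in sliced inverse regression (Li 1991). On the other hand, they solve least squares problems. The second description is the more convenient when the kernel matrix itself depends on unknown transformations of the predictors.

This is the situation in Wang & Zhu (2018). Their main result, Theorem 2.1 of the accepted manuscript, asserts $\sqrt n$-consistency for both the transformations and the subspace. Their proof, the only one we know, passes from optimal scoring to discriminant analysis (Hastie et al. 1995) and takes the transformed predictors to be uncorrelated. It then shows by a trace inequality that the true transformation is one population maximizer, and appeals to $\sqrt n$-consistency of the kernel matrix. Two things remain to be done on that route. Correlated predictors need a separate treatment, because whitening destroys the marginal form of the transformations. A rate for the maximizer also needs uniqueness and curvature of the population criterion, followed by a perturbation bound for the eigenvectors.

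In this paper we avoid these steps. Completing a square shows that the estimator is a nearest point to an unrestricted least squares coefficient matrix. The true coefficient matrix is among the competitors, so the constraints at most double the error. The transformations and the subspace are then read off block by block.

The printed statement cannot be proved literally, because it is false in two respects (Proposition 2.1). The transformation of a predictor that is absent from the model cannot in general be estimated, and a fixed slicing can discard all the information in the response. Theorem 2.1 makes these two corrections and spells out the usual moment and normalization conventions. It keeps the rate, the full range of working dimensions, and arbitrary nonsingular correlation among the predictors.

The ingredients have precedents. Closest in viewpoint is Cook & Ni (2005), who treat inverse regression estimators as minimizers of a quadratic discrepancy. Gaynanova (2018) obtains error bounds for penalized optimal scoring by rewriting it as multiple-response regression. Expressing one transformation per variable as a rank-one restriction comes from optimal scaling (van der Burg et al. 1988). The doubling inequality is standard for minimum distance estimators (Donoho & Liu 1988). Our contribution is to combine these ideas into a direct proof for the present estimator.

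## 2 Methodology

### 2.1 Optimal scoring with transformed predictors

Let $Y$ be a real response and $X_1,\ldots,X_p$ the predictors. For each $j$, let $g_j(X_j)\in\mathbb R^{q_j}$ be a known vector of functions, centered without loss of generality. Put $g=(g_1^\top,\ldots,g_p^\top)^\top\in\mathbb R^q$. A vector of marginal transformations has the form $f=Cg$, where $C=\operatorname{diag}(c_1^\top,\ldots,c_p^\top)$ and $c_j\in\mathbb R^{q_j}$. The model is
$$
Y=h(z,\epsilon),\qquad z=B_0^\top f_0,\qquad f_0=C_0g, \tag{2.1}
$$
where $h$ is unknown, $\epsilon$ is independent of $g$, and $B_0\in\mathbb R^{p\times d_0}$ has rank $d_0\ge1$. Write $b_j^\top$ for the $j$-th row of $B_0$, and call $j$ *active* if $b_j\neq0$.

Throughout, we assume that $E\|g\|^4<\infty$, that $\Sigma=\operatorname{cov}(g)$ is nonsingular, and that $\operatorname{var}(c_{0j}^\top g_j)=1$ for every $j$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $P(A)$ is the orthogonal projection onto the column space of $A$.

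Let $\phi(Y)$ be a $K$-vector of basis functions, such as slice indicators. For a random sample of size $n$, let $\Phi$ be the $n\times K$ matrix of values of $\phi$, and let $G$ be the column-centered $n\times q$ matrix of values of $g$. Put
$$
S=G^\top G/n,\qquad D=\Phi^\top\Phi/n,
$$
and let $S_{jj}$ be the $j$-th diagonal block of $S$. For a working dimension $H$, the estimator of Wang & Zhu (2018) is a global solution of
$$
\begin{aligned}
&\underset{C,\ B\in\mathbb R^{p\times H},\ \Theta\in\mathbb R^{K\times H}}{\text{minimize}} && \|\Phi\Theta-GC^\top B\|^2\\
&\text{subject to} && \Theta^\top D\Theta=I_H,\quad c_j^\top S_{jj}c_j=1,\quad j=1,\ldots,p .
\end{aligned}\tag{2.2}
$$

Denote a solution by $\hat C$, $(\hat\beta_1,\ldots,\hat\beta_H)$ and $\hat\Theta$. The criterion is unchanged when $B$ and $\Theta$ are multiplied on the right by the same orthogonal matrix. We use the canonical ordering produced by sequential optimal scoring: the fitted vectors $G\hat C^\top\hat\beta_i$ are orthogonal and have nonincreasing lengths. The estimate of $B_0$ is $\hat B=(\hat\beta_1,\ldots,\hat\beta_{d_0})$.

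### 2.2 Theoretical properties

Wang & Zhu (2018) impose a linearity condition and a coverage condition:

- (A1) $E(g\mid z)$ is linear in $z$.
- (A2) $\operatorname{span}[\operatorname{cov}\{E(f_0\mid Y)\}]=\operatorname{span}(B_0)$.

For $d_0\le H\le K$, they assert that $\hat C$ and $\operatorname{span}(\hat B)$ are $\sqrt n$-consistent up to the signs of the transformations. The following proposition shows what must be corrected.

**PROPOSITION 2.1.** *There are models (2.1) satisfying (A1) and (A2) in which*

*(i) $C_0$ is not identifiable up to row signs, and hence has no consistent estimator;*

*(ii) every predictor is active, but $\operatorname{span}(\hat B)$ computed from two fixed slices is inconsistent, even up to row signs.*

For a fixed basis, coverage must therefore refer to the functions of the response that are actually used:

- (A2′) $\operatorname{cov}\{z,\phi(Y)\}$ has rank $d_0$.

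**THEOREM 2.1.** *In the setting of Section 2.1, let $\phi$ be fixed, with $E\|\phi\|^4<\infty$ and $E(\phi\phi^\top)$ nonsingular. Let $d_0\le H\le K$, and assume (A1) and (A2′). Then there is a random sign matrix $\Gamma_n=\operatorname{diag}(\gamma_1,\ldots,\gamma_p)$ such that*
$$
\gamma_j\hat c_j-c_{0j}=O_P(n^{-1/2})\quad\text{whenever $j$ is active or } q_j=1, \tag{2.3}
$$
*and*
$$
P(\hat B)-P(\Gamma_nB_0)=O_P(n^{-1/2}). \tag{2.4}
$$
*In particular, $\Gamma_n\hat C-C_0=O_P(n^{-1/2})$ if $B_0$ has no zero row.*

**Remark 2.1.** No further index can be added to (2.3). If $b_j=0$ and $q_j\ge2$, then $c_{0j}$ can be replaced by any other normalized vector without changing $z$, the distribution of the data, or the hypotheses of the theorem. Conclusion (2.4) holds whether or not such indices are present.

**Remark 2.2.** For slice indicators, (A2′) follows from (A1) and (A2) with $Y$ read as the slice label. For any fixed basis, it also follows from (A1), the printed (A2), and the relation
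$$
n^{-1}G^\top P(\Phi)G-\operatorname{cov}\{E(g\mid Y)\}=O_P(n^{-1/2}), \tag{2.5}
$$
on which the original proof relies. Indeed, by (3.2) below, the limit of the first term has the same rank as $\operatorname{cov}(z,\phi)$, while (A2) gives the second term rank at least $d_0$. Thus (A2′) excludes no fixed-basis case in which the last step of the original proof is valid.

The printed coverage condition does suffice if the slicing is refined as $n$ grows. We record this reading of the statement as well. It plays no part in the proof of Theorem 2.1.

**THEOREM 2.2.** *In the setting of Section 2.1, assume (A1) and (A2). Let $\Phi$ have full column rank, with a basis that may depend on the sample. Let $d_0\le H\le K$, where $H$ and $K$ may depend on $n$. Then (2.3) and (2.4) hold in each of the following cases:*

*(a) relation (2.5) holds;*

*(b) the columns of $\Phi$ indicate consecutive slices of the ordered responses, with ties broken by index, and the slice sizes are nonrandom, at least $c\sqrt n$ for some $c>0$, and uniformly $o(n)$.*

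**Remark 2.3.** One may exclude the trivial constant score from (2.2) and take $H\le K-1$. The proofs are unchanged. If $a^\top\phi\equiv1$, the matrices $\tilde L$ and $L_0$ below annihilate $D^{1/2}a$, so every competitor that we use remains feasible.

## 3 Appendix

**Proof of Proposition 2.1.** Let $X=(X_1,X_2)^\top\sim N(0,I_2)$.

(i) Take $g_1=X_1$, $g_2=\{X_2,(X_2^2-1)/\sqrt2\}^\top$, $c_{01}=1$ and $B_0=(1,0)^\top$. Let $Y=X_1+\epsilon$ with $\epsilon\sim N(0,1)$. For every unit vector $c_{02}$ we have $E(g\mid z)=(z,0,0)^\top$ and $E(f_0\mid Y)=(Y/2,0)^\top$, so (A1) and (A2) hold. The distribution of the data does not depend on $c_{02}$.

(ii) Take $g=X$, $C_0=I_2$, a unit vector $B_0$, and $Y=\epsilon\exp(B_0^\top X)$, where $\epsilon=\pm1$ with equal probabilities. Then (A1) holds by normality, and (A2) holds because $E(X\mid Y)=B_0\log|Y|$. Slice at zero and let $H=1$. The slice label is $\epsilon$, so the distribution of $(G,\Phi)$, and hence that of $\hat B$, does not depend on $B_0$. Consistency at both $B_0=(3/5,4/5)^\top$ and $B_0=(4/5,3/5)^\top$ would force the first diagonal entry of $P(\hat B)$ to converge to both $9/25$ and $16/25$. ∎

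**Proof of Theorem 2.1.** We use two facts. First, if $x'$ is a nearest point to $x$ in a set containing $x_0$, then in any norm
$$
\|x'-x_0\|\le\|x'-x\|+\|x-x_0\|\le2\|x-x_0\|. \tag{3.1}
$$
Second, the $d$ leading terms of a singular value decomposition give a nearest matrix of rank at most $d$ in the Frobenius norm (Eckart & Young 1936).

The matrices $S$ and $D$ have positive definite limits, so we may work on the event that both are invertible. Write $\|A\|_S=\|S^{1/2}A\|$.

*Step 1: the estimator is a nearest point.* Put $T=D^{1/2}\Theta$, so that $T^\top T=I_H$, and define
$$
L=C^\top BT^\top,\qquad \tilde L=S^{-1}(G^\top\Phi/n)D^{-1/2}.
$$
Expanding the square gives
$$
n^{-1}\|\Phi\Theta-GC^\top B\|^2=H-2\operatorname{trace}(\tilde L^\top SL)+\|L\|_S^2=H-\|\tilde L\|_S^2+\|L-\tilde L\|_S^2 .
$$
Under the constraints of (2.2), $L$ ranges over
$$
\mathcal M=\{C^\top Z:\ C=\operatorname{diag}(c_1^\top,\ldots,c_p^\top),\ Z\in\mathbb R^{p\times K},\ \operatorname{rank}(Z)\le H\}.
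$$
To see this, absorb the scale of each $c_j$ into the $j$-th row of $Z$, choose $T$ whose span contains the rows of $Z$, and set $B=ZT$. Hence the value $\hat L$ of $L$ at the solution is a nearest point to $\tilde L$ in $\mathcal M$, in the norm $\|\cdot\|_S$.

*Step 2: the true value is a competitor.* By (2.1) and (A1), as in Li (1991),
$$
E(g\mid z,Y)=E(g\mid z)=\Lambda z,\qquad \Lambda=\Sigma C_0^\top B_0\operatorname{cov}(z)^{-1}. \tag{3.2}
$$
Thus $\operatorname{cov}(g,\phi)=\Lambda\operatorname{cov}(z,\phi)$, and
$$
L_0:=\Sigma^{-1}\operatorname{cov}(g,\phi)D^{-1/2}=C_0^\top B_0R,\qquad R=\operatorname{cov}(z)^{-1}\operatorname{cov}(z,\phi)D^{-1/2}.
$$
So $L_0$ has rank at most $d_0$ and belongs to $\mathcal M$. Sample covariances are $\sqrt n$-consistent under finite fourth moments, so $\tilde L-L_0=O_P(n^{-1/2})$.

Write $D^{1/2}\hat\Theta=(\hat t_1,\ldots,\hat t_H)$ and $\hat T_1=(\hat t_1,\ldots,\hat t_{d_0})$. By the canonical ordering, $S^{1/2}\hat L=\sum_i(S^{1/2}\hat C^\top\hat\beta_i)\hat t_i^\top$ is a singular value decomposition. Therefore $\hat C^\top\hat B\hat T_1^\top$ is a nearest point to $\hat L$, in $\|\cdot\|_S$, among matrices of rank at most $d_0$. Applying (3.1) twice gives
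$$
\|\hat C^\top\hat B\hat T_1^\top-L_0\|_S\le2\|\hat L-L_0\|_S\le4\|\tilde L-L_0\|_S=O_P(n^{-1/2}).
$$
By (A2′), $R$ has the right inverse $R^+=R^\top(RR^\top)^{-1}=O_P(1)$. Multiplying by it, we obtain
$$
\hat C^\top V=C_0^\top B_0+O_P(r_n), \tag{3.3}
$$
where $V=\hat B\hat T_1^\top R^+$ and $r_n=n^{-1/2}$.

*Step 3: reading off the blocks.* Let $v_j^\top$ be the $j$-th row of $V$. Put $s_j=\hat c_j^\top S_{jj}c_{0j}$ and let $\gamma_j$ be its sign, with $\gamma_j=1$ if $s_j=0$. The $j$-th block of (3.3) is
$$
\hat c_jv_j^\top=c_{0j}b_j^\top+O_P(r_n).
$$
Since $\hat c_j^\top S_{jj}\hat c_j=1$, we have $\hat c_j=O_P(1)$, and multiplying on the left by $\hat c_j^\top S_{jj}$ gives $v_j=s_jb_j+O_P(r_n)$.

If $b_j\ne0$, substituting this back yields $s_j\hat c_j=c_{0j}+O_P(r_n)$. If $q_j=1$, then $s_j\hat c_j=c_{0j}$ exactly. In either case, multiplying by $c_{0j}^\top S_{jj}$ gives $s_j^2=1+O_P(r_n)$, so $s_j=\gamma_j+O_P(r_n)$. This proves (2.3).

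It follows that $v_j=\gamma_jb_j+O_P(r_n)$ for every $j$, the case $b_j=0$ being immediate. That is,
$$
\Gamma_nV=B_0+O_P(r_n).
$$
With probability tending to one, $V$ therefore has rank $d_0$, and so has the same span as $\hat B$. The map $A\mapsto P(A)=A(A^\top A)^{-1}A^\top$ is smooth near $B_0$, which gives $P(\Gamma_n\hat B)-P(B_0)=O_P(n^{-1/2})$. Conjugating by $\Gamma_n$ proves (2.4). ∎

**Proof of Theorem 2.2.** Step 1 above is algebraic and still applies, so it suffices to recover (3.3). Let $m(Y)=E(z\mid Y)$. By (3.2), $E(g\mid Y)=\Lambda m(Y)$, and so (A2) makes $\operatorname{cov}(m)$ positive definite. Write $P=P(\Phi)$.

*The kernel matrix.* We first show that
$$
n^{-1}G^\top PG=\Lambda\Omega_n\Lambda^\top+O_P(n^{-1/2}),\qquad \Omega_n=\operatorname{cov}(m)+o_P(1). \tag{3.4}
$$
In case (a) this is the hypothesis. For case (b) we give a direct argument; see Zhu & Ng (1995) for earlier asymptotics with growing numbers of slices.

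Let $M$ and $\mathcal E$ have rows $m(y_i)^\top$ and $e_i^\top=\{g(x_i)-\Lambda m(y_i)\}^\top$, and let $\bar m_i^\top$ be the rows of $PM$. Given the responses, $P$ is fixed and the $e_i$ are independent with mean zero. Also $P_{ii}\le(c\sqrt n)^{-1}$, and $\sum_i\|\bar m_i\|^4\le\sum_i\|m(y_i)\|^4$ by Jensen's inequality. Hence
$$
E\|P\mathcal E\|^2=E\sum_iP_{ii}\|e_i\|^2=O(\sqrt n),\qquad
E\|M^\top P\mathcal E\|^2=E\sum_i\|\bar m_i\|^2\|e_i\|^2=O(n).
$$
Centering the columns of $M\Lambda^\top+\mathcal E$ changes the kernel matrix by $O_P(n^{-1})$. The first part of (3.4) follows, with $\Omega_n=M^\top PM/n$.

For the second part, approximate $m$ in $L^2$ by a step function with finitely many jumps. Such a function is constant on all but a bounded number of slices, and these contain $o(n)$ observations. Since $I-P$ is a contraction, $\|(I-P)M\|^2/n=o_P(1)$. Thus $\Omega_n=M^\top M/n+o_P(1)$, as required.

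*A basic inequality.* Put $Q=S^{1/2}C_0^\top B_0$ and $\Xi=\operatorname{cov}(z)^{-1}\Omega_n\operatorname{cov}(z)^{-1}$. By (3.4),
$$
N:=S^{1/2}\tilde L\tilde L^\top S^{1/2}=N_0+O_P(n^{-1/2}),\qquad N_0=Q\,\Xi\,Q^\top .
$$
Call $\Pi=P(S^{1/2}C^\top B)$ *admissible* if $C$ is block diagonal as above and $B$ has at most $H$ columns. For such $\Pi$, the matrix $S^{-1/2}\Pi S^{1/2}\tilde L$ lies in $\mathcal M$, at squared distance $\operatorname{trace}\{(I-\Pi)N\}$ from $\tilde L$. By Step 1 and Pythagoras' theorem, $\hat\Pi=P(S^{1/2}\hat L)$ maximizes $\operatorname{trace}(\Pi N)$ over admissible $\Pi$, and $S^{1/2}\hat L=\hat\Pi S^{1/2}\tilde L$.

Let $\delta=\|(I-\hat\Pi)Q\|$. For every admissible $\Pi$ with $\Pi Q=Q$,
$$
\lambda_{\min}(\Xi)\,\delta^2\le\operatorname{trace}\{(\Pi-\hat\Pi)N_0\}\le\operatorname{trace}\{(\Pi-\hat\Pi)(N_0-N)\}\le\|\Pi-\hat\Pi\|\,\|N-N_0\|. \tag{3.5}
$$
This is a curvature inequality of the kind used by Vu & Lei (2013). Taking $\Pi=P(Q)$ gives $\delta=o_P(1)$.

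*A closer competitor.* Put $r_n=\delta+n^{-1/2}$. Let the columns of $W=S^{1/2}\hat C^\top F$ be an orthonormal basis of the range of $\hat\Pi$. The normalization of the $\hat c_j$ gives $F=O_P(1)$. With $J=W^\top Q$ we have $WJ=\hat\Pi Q$. Hence $J^\top J=\operatorname{cov}(z)+o_P(1)$, and (3.3) holds for $V=FJ$ with the present $r_n$. The block calculation of Step 3 gives $FJ=\Gamma_nB_0+O_P(r_n)$, and $\hat c_j=\gamma_jc_{0j}+O_P(r_n)$ for active $j$.

Form $C_*$ from $\hat C$ by replacing $\hat c_j$ with $\gamma_jc_{0j}$ for active $j$, and set
$$
F_*=F+(\Gamma_nB_0-FJ)(J^\top J)^{-1}J^\top,\qquad W_*=S^{1/2}C_*^\top F_* .
$$
Then $W_*J=Q$ and $W_*=W+O_P(r_n)$. So $\Pi=P(W_*)$ is admissible, fixes $Q$, and is within $O_P(r_n)$ of $\hat\Pi$. Now (3.5) gives $\delta^2=O_P(n^{-1/2})(\delta+n^{-1/2})$, whence $\delta=O_P(n^{-1/2})$.

Consequently,
$$
S^{1/2}\hat L\hat L^\top S^{1/2}=\hat\Pi N\hat\Pi=N_0+O_P(n^{-1/2}).
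$$
The $d_0$ leading spectral terms of the left side sum to $S^{1/2}\hat C^\top\hat B\hat B^\top\hat CS^{1/2}$. By (3.1) and the Eckart–Young theorem, this matrix is also $N_0+O_P(n^{-1/2})$. Multiply it on the left by $S^{-1/2}$ and on the right by $Q(Q^\top Q)^{-1}\Xi^{-1}$. The result is (3.3) with $r_n=n^{-1/2}$ and $\operatorname{span}(V)\subseteq\operatorname{span}(\hat B)$. Step 3 now gives (2.3) and (2.4). ∎
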